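# The value of heterogeneity in a team of mobile sensors estimating a 2D diffusion-advection process

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much can be saved by mixing types of mobile sensors when a 2D diffusion-advection process is estimated by a Kalman-Bucy filter. The process noise is of Matérn type with Sobolev order $s>1$, and the sensors are single integrators with sufficiently small footprints. Performance is the long-run average trace of the covariance operator under optimal guidance. We give an explicit covering condition, additive over the sensors, that determines this error for every team, whatever its size, noise variances, and speed limits. The upper and lower bounds agree up to logarithms, and up to a constant for boundedly many types if $s\notin\{3/2,2\}$. We then compare the cheapest homogeneous team with the cheapest unrestricted team that reaches a small error $\varepsilon$. In the worst case over price lists, the ratio of their prices has order $\varepsilon^{-\chi}$, where $\chi=\max\{0,2s-3,4s-8\}/(4s(s-1))$, up to logarithms at $s=3/2$ and $s=2$. Mixing can therefore save a power of $\varepsilon$ exactly when $s>3/2$. In that range, no fixed number of types is optimal up to logarithms for all price lists, except at $s=2$, where two suffice.

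**Key words:** Infinite-dimensional systems; Multi-agent systems; Kalman filtering; Guidance of mobile sensors.

## 1 Introduction

Pollutants and algal blooms are monitored by instruments that differ widely in accuracy, speed, and price. Before planning any trajectory, an operator must decide how many of each to buy. The decision is difficult because the value of a team is itself the solution of a nonconvex optimal control problem constrained by an operator Riccati equation.

We group the earlier work by the mobility of the sensors. For static sensors, minimizing the trace of the covariance operator of the Kalman-Bucy filter (KF) goes back to [1]. The trade-off between the number and the quality of sensors is examined in [18]. Algorithms that place sensors of several types under a budget are given in [4,9,12], and team composition for a coverage objective is treated in [14]. Paying for precision is also studied in information-based complexity [11]. Combining a few accurate samples with many cheap ones is the principle of multilevel Monte Carlo methods [5].

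For sensors that can switch location instantly, a convex relaxation bounds the KF performance [8]. For randomly redrawn locations, [16] bounds the expected covariance and derives a rule for choosing the number of sensors. Travel time plays no role in these models. The exchange between speed and sensor density is studied in [15] for bandlimited fields.

For sensors with dynamics, optimal filtering is formulated in [2]. Cheng and Paley [3] add a mobility cost, prove that optimal guidance exists, and study its approximation. Their simulations explore the effects of sensor noise and mobility penalty, and suggest that mixing superior and poor sensors is cost-effective. None of these works determines the order of the optimal KF error of a speed-limited team, or how large the advantage of mixing can be.

This paper answers both questions for the process and sensor model of [3], with single-integrator dynamics, small footprints, Matérn-type process noise, and a long horizon. There are three contributions. First, we prove upper and lower bounds on the optimal error of an arbitrary team that match up to logarithms, uniformly in the number of sensors and in their individual parameters. Second, we deduce the order of the optimal cost under quadratic mobility penalties, in closed form for identical sensors. Third, we find the exact exponent of the largest possible saving from heterogeneity. It becomes positive as the noise smoothness crosses that of the exponential covariance kernel. We also bound the loss from using only $K$ types.

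The lower bound adapts the bump-function method of average-case analysis [13] to space and time. The upper bound builds on repeated Monte Carlo estimation of a residual, an idea of Wasilkowski and Woźniakowski [17] and Krieg [7]. Their argument needs independent batches of samples, which a team of unequal sensors on continuous paths does not supply. We replace the batches by a differential inequality for randomly thinned data, based on the Margulis-Russo formula [6].

Section 2 describes the model. Section 3 formulates the guidance problems and characterizes their values. Section 4 treats homogeneous and heterogeneous teams, and Section 5 concludes. The proofs are in the appendices.

## 2 Background

### 2.1 Notation and terminology

Let $\Omega\subset[0,1]^2$ be a nonempty open set, and let $\mathcal H=L^2(\Omega)$ have norm $\|\cdot\|$. The Hilbert-Schmidt norm is $\|\cdot\|_{\rm HS}$, and ${}^\star$ denotes the adjoint. A number is *dyadic* if it belongs to $\{1,2,4,\dots\}$.

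Positive constants $c,C$ depend only on the process, that is, on $\Omega,a,\mathbf v,Q$ and the data in (A1)–(A2) below. They never depend on the team, the target accuracy, the horizon, or the initial conditions. We write $x\asymp y$ if $cy\le x\le Cy$.

### 2.2 Dynamics of the mobile sensors

Sensor $i\in\{1,\dots,m\}$ has location $\zeta_i(t)\in\mathbb R^2$ and open-loop guidance $p_i$, with

$$\dot\zeta_i(t)=p_i(t),\qquad \zeta_i(0)=\zeta_{i,0}.\tag{1}$$

As in [3], the location is not constrained to $\Omega$. The *type* of the sensor is the pair $(R_i,V_i)$, where $R_i>0$ is its noise variance and $V_i>0$ its speed limit. A team is *homogeneous* if it has a single type.

### 2.3 Abstract linear system

Let $a>0$, and let $\mathbf v$ be a smooth divergence-free vector field on $\mathbb R^2$. Let $\mathcal A=a\nabla^2-\mathbf v\cdot\nabla$ with zero Dirichlet condition, defined through its form on $H_0^1(\Omega)$. The state satisfies

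$$d\mathcal Z=\mathcal A\mathcal Z\,dt+Q^{1/2}dW,\tag{2}$$

where $W$ is a cylindrical Wiener process and $Q$ is nonnegative and of trace class. The initial state is Gaussian with trace-class covariance $\Pi_0$.

The form of $-\mathcal A$ is coercive and sectorial. Hence, for some $\omega>0$ and all $t>0$, the semigroup $\mathcal S$ generated by $\mathcal A$ satisfies

$$\|\mathcal S(t)\|\le e^{-\omega t},\qquad \|\mathcal A\mathcal S(t)\|\le C/t,\qquad \|\nabla\mathcal S^\star(t)\|\le Ct^{-1/2}.\tag{3}$$

On bounded time intervals its kernel obeys the Gaussian bound [10, Chapter 6]

$$|\mathcal S(t)(x,y)|\le Ct^{-1}e^{-c|x-y|^2/t}.\tag{4}$$

Throughout, the following assumptions hold for a fixed $s>1$.

**(A1)** For some integer $n\ge1$ and all $h\in(0,1]$, $\ \|(I-\mathcal S(h))^nQ^{1/2}\|_{\rm HS}^2\le Ch^{s-1}$.

**(A2)** There is an open square $\Omega_0\subset\Omega$ such that each $\phi\in C_c^\infty(\Omega_0)$ equals $Q^{1/2}g$ for some $g$ with $\|g\|\le C\|\phi\|_{H^s}$.

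Assumption (A1) says that the noise is at least as smooth as a Matérn field of order $s$. Assumption (A2) says that on some patch it is no smoother.

**Remark 2.1.** Both assumptions hold for $Q=b(1-\nabla^2)^{-s}b$, where $0\ne b\in C_c^\infty(\Omega)$ and the middle factor acts on $\mathbb R^2$. This is a Matérn covariance with smoothness parameter $s-1$ and amplitude $b$. The exponential kernel corresponds to $s=3/2$. For (A2), take a square on which $|b|$ is bounded below and divide $\phi$ by $b$. For (A1), integrate the square of the bound

$$\|(I-\mathcal S(h))^n(be^{\mathrm i\xi\cdot x})\|\le C\min\{1,h(1+|\xi|^2)\}^n$$

against $(1+|\xi|^2)^{-s}d\xi$, with $2n>s-1$. The squared-exponential kernels simulated in [3] violate (A2) and are not covered.

### 2.4 Kalman-Bucy filter

For $\phi\in\mathcal H$, extended by zero, let $(\mathcal C_i\phi)(x)$ be its average over the square $x+[-r_i,r_i]^2$. Put $r=\max_ir_i$. The measurements are

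$$dy_i=(\mathcal C_i\mathcal Z(t))(\zeta_i(t))\,dt+R_i^{1/2}dW_i,\tag{5}$$

where the $W_i$ are standard Wiener processes. The initial state and all noises are mutually independent.

The KF estimate $\hat{\mathcal Z}(t)$ is the conditional mean of $\mathcal Z(t)$ given the measurements up to time $t$. Its covariance operator $\Pi(t)$ solves the Riccati equation of [2,3]. We use only the identity

$$\operatorname{Tr}\Pi(t)=\mathbb E\|\mathcal Z(t)-\hat{\mathcal Z}(t)\|^2 .$$

## 3 Problem formulation

We consider two versions of the guidance problem of [3], both subject to (1). The first limits the speeds, and the second has mobility penalties $\gamma_i>0$:

$$\underset{|p_i(t)|\le V_i}{\text{minimize}}\quad\frac1{t_f}\int_0^{t_f}\operatorname{Tr}\Pi(t)\,dt,\tag{PV}$$

$$\underset{p_i\in L^2}{\text{minimize}}\quad\frac1{t_f}\int_0^{t_f}\Big(\operatorname{Tr}\Pi(t)+\frac12\sum_i\gamma_i|p_i(t)|^2\Big)dt.\tag{P}$$

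Let $U$ and $J$ be the upper limits, as $t_f\to\infty$, of the optimal values of (PV) and (P), respectively.

**Definition 3.1.** For $\varepsilon>0$, the *scales* are the dyadic numbers $k\le\varepsilon^{-1/(2s)}$. They form the set $\mathbb K_\varepsilon$. The *share* of a sensor of type $(R,V)$ at scale $k$ is

$$w_\varepsilon(k;R,V)=\min\Big\{k^{-2}+V\varepsilon k^{2s-3},\ \frac{\varepsilon^2k^{2s-4}}{R}\Big\}.\tag{6}$$

A team is *$\varepsilon$-covering* if

$$\kappa_\varepsilon(k):=\sum_{i=1}^m w_\varepsilon(k;R_i,V_i)\ge1\qquad\text{for all }k\in\mathbb K_\varepsilon.\tag{7}$$

An $\varepsilon$-covering team remains covering when $\varepsilon$ increases, and the condition is empty for $\varepsilon>1$.

To interpret (6), divide the domain into $k^2$ cells. Features of the size of a cell gain variance $\varepsilon$ in time $\tau=\varepsilon k^{2s-2}$. In that time a sensor can visit about $1+Vk\tau$ cells, and it can take about $\varepsilon\tau/R$ readings of variance $\varepsilon$. Its share is the smaller of these numbers divided by $k^2$. Diffusion keeps features finer than $\varepsilon^{1/(2s)}$ below the target without any measurement.

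The next theorem states that this count decides the optimal error. It is proved in Appendices A and B.

**Theorem 3.2.** *Let (A1)–(A2) hold. There are constants $c_0\in(0,1]$ and $C_0$ such that the following statements hold for every team and every $\varepsilon>0$ with $r\le c_0\varepsilon^{1/(2s)}$.*

1. *If the team is not $\varepsilon$-covering, then $U\ge c_0\varepsilon$. More precisely, for every $t_f\ge2$ and every guidance with $\int_0^{t_f}|p_i|\,dt\le V_it_f$ for all $i$,*
$$\frac1{t_f}\int_0^{t_f}\operatorname{Tr}\Pi(t)\,dt\ge c_0\varepsilon .$$

2. *If the team is $\varepsilon$-covering, then*
$$U\le C_0L^{2s+2}\varepsilon,\qquad L:=1+\sum_{k\in\mathbb K_\varepsilon}\kappa_\varepsilon(k)^{-1/4}.$$

3. *In statement 2, $L\le C\log(2+1/\varepsilon)$. If $s<3/2$, then $L\le C$. If the team has at most $K$ types and $s\notin\{3/2,2\}$, then $L\le CK^{5/4}$.*

The guidance behind statement 2 needs no coordination: each sensor travels between independent random waypoints at a speed comparable to its limit. Condition (7) consists of logarithmically many inequalities that are linear in the numbers of sensors of each type. To the accuracy of the theorem, choosing a team is therefore an integer linear program.

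The value of (P) follows, as shown in Appendix C.

**Corollary 3.3.** *Let (A1)–(A2) hold. Let $\varepsilon_*$ be the infimum of all $\varepsilon$ for which some speeds $V_i$ with $\sum_i\gamma_iV_i^2\le\varepsilon$ make the team $\varepsilon$-covering. If $r\le c_0(\varepsilon_*/2)^{1/(2s)}$, then*

$$c\,\varepsilon_*\le J\le C\varepsilon_*\log^{2s+2}(2+1/\varepsilon_*).$$

*The logarithmic factor can be dropped if $s<3/2$. If there are at most $K$ distinct pairs $(R_i,\gamma_i)$ and $s\notin\{3/2,2\}$, it can be replaced by a constant depending on $K$.*

## 4 Composition of the team

### 4.1 Team of homogeneous sensors

For identical sensors, the dependence on noise variance and mobility penalty is explicit. The computation is in Appendix C.

**Corollary 4.1.** *For $m$ sensors with common parameters $R$ and $\gamma$, the quantity in Corollary 3.3 satisfies*

$$\varepsilon_*\asymp\min\Big\{1,\ (R/m)^{\min\{\frac12,\frac s{s+2}\}}+\min\{m^{-s},\mu\}\Big\},$$

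*where $\mu=(\gamma/m)^{s/(s+3)}$ if $s\le3/2$, and $\mu=(\gamma m^{2-2s})^{1/3}$ if $s\ge3/2$.*

In both cases $\mu<m^{-s}$ exactly when $\gamma<m^{-s-2}$. Above this penalty, the order of $\varepsilon_*$ does not depend on the mobility of the sensors.

### 4.2 Team of heterogeneous sensors

A *price list* is a finite set of types, each with a positive price and available in any quantity. The price of a team is the sum of the prices of its sensors.

For a target error $\varepsilon$, fix a common launch point and a common footprint $r\le\varepsilon$. Let $B_K(\varepsilon)$ be the least price of a team that has at most $K$ types and achieves $U\le\varepsilon$. The largest possible loss from using only $K$ types is

$$\rho_K(\varepsilon)=\sup_{\text{price lists}}\frac{B_K(\varepsilon)}{B_\infty(\varepsilon)}.$$

The supremum is taken separately for each $\varepsilon$. Define

$$\chi(s)=\frac{\max\{0,\,2s-3,\,4s-8\}}{4s(s-1)},\qquad
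\beta(s)=\begin{cases}0,&1<s\le3/2,\\[2pt] (2s-3)(2-s)/s,&3/2\le s\le2,\\[2pt] (s-2)/(s(s-1)),&s\ge2.\end{cases}$$

The following theorem is proved in Appendix D.

**Theorem 4.2.** *Let (A1)–(A2) hold, let $\varepsilon$ be sufficiently small, and put $\Lambda=C\log^C(1/\varepsilon)$ with a suitable constant $C$.*

1. *The loss from using a homogeneous team satisfies*
$$\Lambda^{-1}\varepsilon^{-\chi(s)}\le\rho_1(\varepsilon)\le\Lambda\,\varepsilon^{-\chi(s)}.$$
*If $s\notin\{3/2,2\}$, then $\rho_1(\varepsilon)\asymp\varepsilon^{-\chi(s)}$. The lower bounds already hold for price lists with two types.*

2. *For every $K\ge2$,*
$$\Lambda^{-1}\varepsilon^{-\beta(s)/(K+1)}\le\rho_K(\varepsilon)\le\Lambda\,\varepsilon^{-\beta(s)/(K-1)}.$$

The table gives the number of types needed to come within a logarithmic power of the optimal investment for every price list.

| Order of the noise | $1<s\le3/2$ | $3/2<s<2$ | $s=2$ | $s>2$ |
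|---|---|---|---|---|
| Types needed | one | unbounded | two | unbounded |

The thresholds come from the exponents in (6). For $s\le3/2$ every share decreases with $k$, so only the finest scale matters. For larger $s$, different scales can favor different sensors. When $3/2<s\le5/2$, the largest saving is attained by many slow sensors and one fast vehicle. When $s\ge5/2$, it is attained by a small group of accurate sensors and a large group of noisy ones.

**Remark 4.3.** A large saving requires types that differ greatly. If all variances and all speeds agree within a fixed factor, so do all shares, and boundedly many sensors of the cheapest type can replace any other sensor in (7). The prices themselves need not be irregular. For $s>2$, the lower bound in statement 2 uses unit-speed sensors priced in proportion to $R^{-1/(s-1)}$.

## 5 Conclusion

For Matérn-type process noise and small footprints, the long-run optimal error of any team of speed-limited sensors is determined, up to logarithms, by the additive condition (7). The condition also gives the order of the optimal cost under quadratic mobility penalties. It shows that mixing sensor types can save a power of the target accuracy exactly when $s>3/2$, and it gives the worst-case exponent.

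Questions left open include the sharp logarithmic factors, the exact exponent of $\rho_K$ for each $K\ge2$, large footprints, and the dependence of the constants on the Péclet number.

## Appendix A. Proof of Theorem 3.2, statement 1

Suppose $\kappa_\varepsilon(k)<1$ at a scale $k$, and put $\tau=\varepsilon k^{2s-2}\le k^{-2}$. Let $G$ be the set of sensors for which the first entry attains the minimum in (6). Then

$$|G|\le k^2,\qquad \tau\sum_{i\in G}V_i\le k,\qquad \tau\sum_{i\notin G}R_i^{-1}\le k^2/\varepsilon.\tag{A.1}$$

Let $d(t)$ be the total distance traveled by the sensors in $G$ during $[t-\tau,t]$. By (A.1), $\int_1^{t_f}d(t)\,dt\le kt_f$. Hence $d(t)\le4k$ on a subset of $[1,t_f]$ of measure at least $t_f-1-t_f/4\ge t_f/4$. It suffices to prove $\operatorname{Tr}\Pi(t)\ge c\varepsilon$ at each such time.

**Unvisited cells.** Let $h=\delta/k$, with $\delta$ a small constant. A grid of side $h$ has at least $c_1h^{-2}$ cells inside $\Omega_0$, where $c_1$ does not depend on $\delta$. If $c_0\le\delta$, then $r\le h$. Along a path of length $l$, a footprint then meets at most $36(1+l/h)$ cells. During $[t-\tau,t]$, the sensors in $G$ therefore meet at most

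$$36(k^2+4k/h)=36(\delta^2+4\delta)h^{-2}$$

cells. Fix $\delta$ so that $N\ge c_1h^{-2}/2$ cells are left unvisited.

**Perturbations in these cells.** Fix a nonzero $\psi\in C_c^\infty((0,1)^2)$ with $0\le\psi\le1$. For an unvisited cell with corner $x_q$, and for $0\le u\le t$, let

$$\phi_q(u,x)=\frac{\max\{u-t+\tau,0\}}{\tau}\,\psi\Big(\frac{x-x_q}h\Big).$$

By (A2), $(\partial_u-\mathcal A)\phi_q=Q^{1/2}g_q$ with

$$\int_0^t\|g_q\|^2du\le C\tau h^{2-2s}(\tau^{-2}+h^{-4})\le\frac{Ck^{2s-2}}{\tau}=\frac C\varepsilon.\tag{A.2}$$

The $g_q$ are linearly independent because the $\phi_q$ are. Let $\Gamma$ be their Gram matrix in $L^2([0,t];\mathcal H)$. The white noise driving (2) is the sum of $\sum_q\xi_qg_q$ and an independent remainder, where $\xi$ is Gaussian with covariance $\Gamma^{-1}$.

Reveal the remainder and $\mathcal Z(0)$ to the estimator, which can only reduce its error. The unknown part of the state is now $\sum_q\xi_q\phi_q$. The conditional covariance of $\xi$ is $(\Gamma+H)^{-1}$, where

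$$H_{qq'}=\sum_iR_i^{-1}\int_{t-\tau}^t(\mathcal C_i\phi_q(u))(\zeta_i(u))\,(\mathcal C_i\phi_{q'}(u))(\zeta_i(u))\,du.$$

The sensors in $G$ contribute nothing to $H$. Since $\phi_q\ge0$ and $\sum_q\phi_q\le1$, (A.1) gives $\operatorname{Tr}H\le k^2/\varepsilon$. Together with (A.2), this yields $\operatorname{Tr}(\Gamma+H)\le CN/\varepsilon$.

The functions $\phi_q(t)$ are orthogonal and have squared norm $ch^2$. Therefore

$$\operatorname{Tr}\Pi(t)\ge ch^2\operatorname{Tr}\big((\Gamma+H)^{-1}\big)\ge\frac{ch^2N^2}{\operatorname{Tr}(\Gamma+H)}\ge c\varepsilon.\qquad\square$$

## Appendix B. Proof of Theorem 3.2, statements 2 and 3

### B.1 Random guidance

Let $f:\mathbb R^2\to[0,1]^2$ replace each coordinate by its distance to $2\mathbb Z$. This map is 1-Lipschitz. It sends the uniform law on the torus $\mathbb R^2/2\mathbb Z^2$ to the uniform law on the square.

Draw independent uniform waypoints $\xi_{i,j}$, $j\ge0$, on the torus. Let $\eta_{i,j}\in[2,4)\times[0,2)$ represent $\xi_{i,j+1}-\xi_{i,j}$. Every sensor can reach $f(\xi_{i,0})$ by a fixed finite time. We take that time as the new origin and discard earlier measurements, which suffices for an upper bound on $U$. Then set

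$$\zeta_i\big(5(j+u)/V_i\big)=f(\xi_{i,j}+u\eta_{i,j}),\qquad0\le u\le1.$$

Call $\ell=(i,j)$ a *leg*. Let $[\ell]$ consist of $\ell$ and its at most two neighbors $(i,j\pm1)$. The speed limits hold because $|\eta_{i,j}|<5$. The guidance has three further properties.

- **(G1)** Each location $\zeta_i(t)$ is uniform on $[0,1]^2$, because $\xi_{i,j}$ is independent of $\eta_{i,j}$.
- **(G2)** The path of $\ell$ is independent of the collection of paths of all legs outside $[\ell]$.
- **(G3)** On each leg, the first coordinate has speed at least $2V_i/5$ and at most five monotone pieces.

The *data* of a leg are the increments of $y_i$ during that leg. Fix a time $t$, and consider the finitely many legs that start before $t$. For a set $\mathcal I$ of them, let $P_{\mathcal I}$ be conditional expectation given all waypoints and the data of $\mathcal I$ up to time $t$. The waypoints are independent of $\mathcal Z$ and the measurement noises. Hence, if $X$ is a function of $\mathcal Z$, then $P_{\mathcal I}X$ depends only on the paths and data of $\mathcal I$.

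Let $\mathcal I_\theta$ contain each leg with probability $\theta$, independently of everything else. Write $\|X\|_{\mathbb E}^2=\mathbb E\|X\|^2$, where the expectation includes the waypoints and $\mathcal I_\theta$. Define

$$M(\theta)=\limsup_{t\to\infty}\|(I-P_{\mathcal I_\theta})\mathcal Z(t)\|_{\mathbb E}^2.$$

The function $M$ is nonincreasing, and $M\le C$ by (3). For each horizon, the optimal value of (PV) is at most the expected cost of the random guidance. Thus $U\le M(1)$.

### B.2 A lemma on thinned data

**Lemma B.1.** *Fix $t$ and $0<\theta\le1/4$. For each leg $\ell$, let $Y_\ell$ be a square-integrable $\mathcal H$-valued function of its path and its data up to time $t$. Put $X_\ell=\mathbb E[Y_\ell\mid\mathcal Z]$ and $X=\sum_\ell X_\ell$. If*

$$\sum_\ell\|(I-P_{\mathcal I_\vartheta\setminus[\ell]})Y_\ell\|_{\mathbb E}^2\le\Sigma\qquad\text{for all }\vartheta\in[\theta,2\theta],$$

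*then $\|(I-P_{\mathcal I_{2\theta}})X\|_{\mathbb E}^2\le48\Sigma/\theta$.*

**Proof.** For a deterministic set $\mathcal I$, let $\varphi(\mathcal I)=\|(I-P_{\mathcal I})X\|_{\mathbb E}^2$ and

$$\Delta_\ell(\mathcal I)=\varphi(\mathcal I\setminus\{\ell\})-\varphi(\mathcal I\cup\{\ell\})\ge0.$$

The function $F(\vartheta)=\mathbb E\varphi(\mathcal I_\vartheta)$ is a polynomial. Differentiating it gives the Margulis-Russo formula

$$-F'(\vartheta)=\sum_\ell\mathbb E\Delta_\ell(\mathcal I_\vartheta).\tag{B.1}$$

Fix $\mathcal I$ and $\ell$, and put $\mathcal J=\mathcal I\setminus[\ell]$. Let $\mathcal G$ be generated by $\mathcal Z$ and the paths and data of $\mathcal J$. By (G2), $\mathbb E[Y_\ell\mid\mathcal G]=X_\ell$. Also, $\mathbb E[P_{\mathcal J}Y_\ell\mid\mathcal G]$ is obtained by averaging over the waypoints given the paths of $\mathcal J$, so it lies in the range of $P_{\mathcal J}$. Consequently,

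$$\|(I-P_{\mathcal J})X_\ell\|_{\mathbb E}\le\big\|\mathbb E[(I-P_{\mathcal J})Y_\ell\mid\mathcal G]\big\|_{\mathbb E}\le\|(I-P_{\mathcal J})Y_\ell\|_{\mathbb E}.\tag{B.2}$$

The variable $(I-P_{\mathcal J})X$ is $\mathcal G$-measurable, and $P_{\mathcal I\cup\{\ell\}}Y_\ell=Y_\ell$. Since the projections are nested,

$$\begin{aligned}
\mathbb E\langle(I-P_{\mathcal I})X,X_\ell\rangle
&=\mathbb E\langle(I-P_{\mathcal J})X,Y_\ell\rangle-\mathbb E\langle(P_{\mathcal I}-P_{\mathcal J})X,X_\ell\rangle\\
&=\mathbb E\langle(P_{\mathcal I\cup\{\ell\}}-P_{\mathcal J})X,(I-P_{\mathcal J})Y_\ell\rangle-\mathbb E\langle(P_{\mathcal I}-P_{\mathcal J})X,(I-P_{\mathcal J})X_\ell\rangle\\
&\le2\big(\varphi(\mathcal J)-\varphi(\mathcal I\cup\{\ell\})\big)^{1/2}\,\|(I-P_{\mathcal J})Y_\ell\|_{\mathbb E},
\end{aligned}$$

where the last step uses (B.2). Sum over $\ell$, average over $\mathcal I=\mathcal I_\vartheta$, and apply the Cauchy-Schwarz inequality to get

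$$F(\vartheta)^2\le4\Sigma\sum_\ell\mathbb E\big[\varphi(\mathcal I_\vartheta\setminus[\ell])-\varphi(\mathcal I_\vartheta\cup\{\ell\})\big].\tag{B.3}$$

Pass from $\mathcal I_\vartheta\setminus[\ell]$ to $\mathcal I_\vartheta\cup\{\ell\}$ by treating one leg $\ell'\in[\ell]$ at a time. Each step lowers $\varphi$ by at most $\Delta_{\ell'}(\mathcal I_\vartheta\setminus\mathcal N)$, where $\mathcal N$ is a fixed set of at most two legs. The set $\mathcal I_\vartheta\setminus\mathcal N$ has the law of $\mathcal I_\vartheta$ conditioned to miss $\mathcal N$. That event has probability at least $1/4$, so the expected decrease is at most $4\,\mathbb E\Delta_{\ell'}(\mathcal I_\vartheta)$.

Each $\ell'$ belongs to at most three sets $[\ell]$. Thus (B.1) and (B.3) give $F^2\le-48\Sigma F'$ on $[\theta,2\theta]$. If $F(2\theta)>0$, integrating $(1/F)'\ge1/(48\Sigma)$ proves the claim. Otherwise there is nothing to prove. $\square$

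### B.3 Decomposition into scales

For dyadic $k$, let

$$T_k=I-(I-\mathcal S(k^{-2}))^{n+1},\qquad D_1=T_1,\qquad D_k=T_k-T_{k/2}\quad(k\ge2).$$

By (A1), $\|D_kQ^{1/2}\|_{\rm HS}^2\le Ck^{2-2s}$. By (3),

$$\int_0^\infty\|(I-\mathcal S(h))\mathcal S(u)\|^2du\le C\int_0^\infty\min\{1,h/u\}^2du\le Ch.$$

Apply these bounds and (A1) to the mild solution of (2), using the Itô isometry. For fixed $\tau>0$ and $t-\tau\le u\le t$, we obtain

$$\|(I-T_k)\mathcal Z(t)\|_{\mathbb E}^2\le Ck^{-2s}+o(1),\tag{B.4}$$

$$\|D_k(\mathcal Z(t)-\mathcal Z(u))\|_{\mathbb E}^2\le C\tau k^{2-2s}+o(1).\tag{B.5}$$

For (B.5), the increment is split into $(\mathcal S(t-u)-I)\mathcal Z(u)$ and the stochastic integral over $[u,t]$. The terms $o(1)$ come from the initial state and vanish as $t\to\infty$, uniformly in $u$.

The operator $D_k$ is a combination, with bounded coefficients, of $\mathcal S(jk^{-2})$ for $1\le j\le4(n+1)$. Hence (3) and (4) imply

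$$|D_k(x,y)|\le Ck^2e^{-ck^2|x-y|^2},\qquad\|D_k(I-\mathcal C_i)\|\le Ckr.\tag{B.6}$$

For the second bound, take adjoints and use $\|(I-\mathcal C_i)g\|\le Cr\|\nabla g\|$ for $g\in H_0^1(\Omega)$. We set $D_k(x,y)=0$ for $y\notin\Omega$.

### B.4 The error at one scale

Fix $k$, $\tau>0$, and $0<\theta\le1/4$, and let $t$ be large. Put

$$\bar M=M(\theta)+\varepsilon,\qquad\nu_i=\min\{1+V_ik\tau,\ \varepsilon\tau/R_i\},\qquad N=\sum_i\nu_i.$$

For a leg $\ell$ of sensor $i$, let $E_\ell$ be the part of its time interval inside $[t-\tau,t]$. Define

$$Y_\ell=\frac{\nu_i}{N\tau}\int_{E_\ell}D_k(\cdot,\zeta_i(u))\,dy_i(u).$$

By (G1), the variable $X$ of Lemma B.1 is

$$X=\sum_i\frac{\nu_i}{N\tau}\int_{t-\tau}^tD_k\mathcal C_i\mathcal Z(u)\,du.$$

Let $\vartheta\in[\theta,2\theta]$, $\mathcal J=\mathcal I_\vartheta\setminus[\ell]$, and $e(u)=(I-P_{\mathcal J})\mathcal Z(u)$. By (G2), $e(u)$ is independent of the path of $\ell$. The probability that $\mathcal I_\vartheta$ misses $[\ell]$ is at least $1/8$. Hence $\|e(u)\|_{\mathbb E}^2\le8\bar M$ for all large $t$, uniformly in $\vartheta$, $\ell$, and $u\in[t-\tau,t]$. With (G1), this gives

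$$\mathbb E\big|(\mathcal C_ie(u))(\zeta_i(u))\big|^2\le8\bar M.\tag{B.7}$$

The prediction error of $Y_\ell$ is

$$(I-P_{\mathcal J})Y_\ell=\frac{\nu_i}{N\tau}\int_{E_\ell}D_k(\cdot,\zeta_i(u))\Big[(\mathcal C_ie(u))(\zeta_i(u))\,du+R_i^{1/2}dW_i(u)\Big].$$

By (G3) and (B.6), for every $x$,

$$\int_{E_\ell}|D_k(x,\zeta_i(u))|\,du\le Ck^2\min\Big\{\tau,\frac1{V_ik}\Big\}\le\frac{Ck^2\tau}{1+V_ik\tau}.$$

Moreover, $\int|D_k(x,y)|\,dx\le C$ and $\int|D_k(x,y)|^2dx\le Ck^2$. Apply the Cauchy-Schwarz inequality with weight $|D_k|$ to the time integral, and the Itô isometry to the noise. Using (B.7),

$$\|(I-P_{\mathcal J})Y_\ell\|_{\mathbb E}^2\le\frac{Ck^2\nu_i^2}{N^2}\,\frac{|E_\ell|}\tau\Big(\frac{\bar M}{1+V_ik\tau}+\frac{R_i}\tau\Big)\le\frac{Ck^2\bar M\nu_i}{N^2}\,\frac{|E_\ell|}\tau.$$

Summing over the legs shows that Lemma B.1 applies with $\Sigma=Ck^2\bar M/N$.

Finally, write

$$D_k\mathcal Z(t)=X+\frac1\tau\int_{t-\tau}^tD_k(\mathcal Z(t)-\mathcal Z(u))\,du+\sum_i\frac{\nu_i}{N\tau}\int_{t-\tau}^tD_k(I-\mathcal C_i)\mathcal Z(u)\,du.$$

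Conditional expectation commutes with deterministic bounded operators. Lemma B.1, (B.5), and (B.6) therefore yield

$$\limsup_{t\to\infty}\|(I-P_{\mathcal I_{2\theta}})D_k\mathcal Z(t)\|_{\mathbb E}^2\le C\Big(\frac{k^2\bar M}{\theta N}+\tau k^{2-2s}+k^2r^2\bar M\Big).\tag{B.8}$$

### B.5 Summation and iteration

Let $\lambda$ be dyadic. For each dyadic $k$ with $\lambda k\in\mathbb K_\varepsilon$, put $\kappa=\kappa_\varepsilon(\lambda k)\ge1$ and choose

$$\tau=\kappa^{-1/2}\lambda^{2s}\varepsilon k^{2s-2}.$$

Then $\nu_i\ge\kappa^{-1/2}(\lambda k)^2w_\varepsilon(\lambda k;R_i,V_i)$, so $N\ge\kappa^{1/2}\lambda^2k^2$. The right side of (B.8) is at most

$$C\kappa^{-1/2}\Big(\frac{\bar M}{\theta\lambda^2}+\lambda^{2s}\varepsilon\Big)+Ck^2r^2\bar M.$$

Add the square roots over these $k$, noting that $\sum_kkr\le2/\lambda$. By (B.4), the remaining part of $\mathcal Z(t)$ has mean square at most $C\lambda^{2s}\varepsilon+o(1)$. For some $C_1\ge1$, the triangle inequality gives

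$$M(2\theta)\le C_1L^2\Big(\lambda^{2s}\varepsilon+\frac{M(\theta)+\varepsilon}{\theta\lambda^2}\Big).\tag{B.9}$$

If there is no such $k$, then $\lambda^{2s}\varepsilon>1$, and (B.9) follows from $M\le C$.

Take the least dyadic $\lambda$ with $\theta\lambda^2\ge2^{s+1}C_1L^2$. Then

$$(2\theta)^sM(2\theta)\le CL^{2s+2}\varepsilon+\tfrac12\theta^sM(\theta).$$

Apply this with $\theta=1/4,1/8,\dots$. Since $M$ is bounded, we obtain $U\le M(1/2)\le CL^{2s+2}\varepsilon$. This proves statement 2.

### B.6 Bounds on $L$

Since $\kappa_\varepsilon\ge1$ at every scale, $L\le1+|\mathbb K_\varepsilon|$. This gives the logarithmic bound.

If $s<3/2$, all three exponents in (6) are at most $2s-3<0$. With $\bar k=\max\mathbb K_\varepsilon$, we get $\kappa_\varepsilon(k)\ge(\bar k/k)^{3-2s}$, so $L\le C$.

Now suppose there are at most $K$ types and $s\notin\{3/2,2\}$. Multiplying the three monomials in (6) by the number of sensors of each type gives at most $3K$ monomials in $k$, all with nonzero exponent. At every scale, one of them, say $g$, satisfies

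$$\frac1{2K}\le\frac{\kappa_\varepsilon(k)}{2K}\le g(k)\le\kappa_\varepsilon(k).$$

For each monomial, the sum of $g(k)^{-1/4}$ over the dyadic $k$ with $g(k)\ge1/(2K)$ is geometric and at most $CK^{1/4}$. Hence $L\le CK^{5/4}$. $\square$

## Appendix C. Proofs of Corollaries 3.3 and 4.1

**Proof of Corollary 3.3.** Condition (7) at $k=1$ shows that $\varepsilon_*>0$. Consider any guidance on a horizon $t_f\ge2$, and let $V_i$ be the root-mean-square speed of sensor $i$.

If $\sum_i\gamma_iV_i^2\ge\varepsilon_*/2$, the mobility cost is at least $\varepsilon_*/4$. Otherwise, increase the $V_i$ slightly so that they are positive and the sum stays below $\varepsilon_*/2$. The resulting team is not $(\varepsilon_*/2)$-covering, so Theorem 3.2 gives the lower bound.

For the upper bound, take speeds admissible for $\varepsilon=2\varepsilon_*$ and apply statements 2 and 3 of Theorem 3.2. The mobility cost is at most $\varepsilon_*$.

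The share (6) is concave and nondecreasing in $V$. Sensors with the same $(R_i,\gamma_i)$ may therefore all be given the root mean square of their speeds. Thus $K$ pairs require only $K$ types. $\square$

**Proof of Corollary 4.1.** By the preceding paragraph, we may take $V_i=(\varepsilon/(m\gamma))^{1/2}$. Put $A=(m/\gamma)^{1/2}\varepsilon^{3/2}$. For $\varepsilon\le1$, condition (7) requires that at every scale

$$m\varepsilon^2k^{2s-4}\ge R\qquad\text{and}\qquad mk^{-2}+Ak^{2s-3}\ge1.$$

The first inequality is most restrictive at $k=1$ if $s\ge2$, and at the largest scale if $s\le2$. This gives the term in $R/m$.

If $s\le3/2$, the second inequality is most restrictive at the largest scale. Its threshold has order $\min\{m^{-s},(\gamma/m)^{s/(s+3)}\}$.

If $s\ge3/2$, the second inequality holds when $\varepsilon\ge m^{-s}$ or $Am^{s-3/2}\ge1$. Conversely, if there is no scale $k\ge2\sqrt m$, then $\varepsilon\ge cm^{-s}$. If there is one, the first such scale forces $Am^{s-3/2}\ge c$. The threshold therefore has order $\min\{m^{-s},(\gamma m^{2-2s})^{1/3}\}$. $\square$

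## Appendix D. Proof of Theorem 4.2

Write $\bar k=\max\mathbb K_\varepsilon\asymp\varepsilon^{-1/(2s)}$. Let $w_j(k)$ be the share of type $j$, and let $\pi_j$ be its price.

### D.1 Reduction to the covering condition

Let $\tilde B_K(\varepsilon)$ be the least price of an $\varepsilon$-covering team with at most $K$ types. For $\varepsilon\le1$ and $\lambda\ge1$,

$$\tilde B_K(\varepsilon/\lambda)\le5\lambda^3\tilde B_K(\varepsilon).\tag{D.1}$$

Indeed, $w_{\varepsilon/\lambda}\ge\lambda^{-2}w_\varepsilon$, the function $k^2w_\varepsilon(k)$ is nondecreasing, and every scale in $\mathbb K_{\varepsilon/\lambda}$ is at most $2\lambda^{1/2}\bar k$. So $\lceil4\lambda^3\rceil$ copies of an $\varepsilon$-covering team form an $(\varepsilon/\lambda)$-covering team.

By Theorem 3.2, a team with $U\le\varepsilon$ is $(2\varepsilon/c_0)$-covering. Conversely, an $(\varepsilon/\lambda)$-covering team has $U\le\varepsilon$ if $\lambda=C\log^{2s+2}(1/\varepsilon)$. A constant $\lambda$ suffices if $K\le2$ and $s\notin\{3/2,2\}$. The footprint conditions hold because $r\le\varepsilon$ and $\varepsilon$ is small. With (D.1), this gives

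$$c\tilde B_K(\varepsilon)\le B_K(\varepsilon)\le\Lambda\tilde B_K(\varepsilon),\qquad1\le K\le\infty,\tag{D.2}$$

where $\Lambda$ can be replaced by a constant if $K\le2$ and $s\notin\{3/2,2\}$.

We will use the following *selection rule*. Suppose that a team of price $B$ has $m_j\ge1$ sensors of each of its types $j$, and that numbers $x_j\ge0$ satisfy $\sum_jm_jx_j\ge1/2$. Then some type has $x_j\ge\pi_j/(2B)$. For $\rho\ge1$, buying $\lceil2\rho B/\pi_j\rceil$ sensors of this type costs at most $3\rho B$. These sensors satisfy (7) at every scale where $w_j(k)\ge x_j/\rho$.

### D.2 Statement 1

Put

$$\sigma=\max\Big\{0,\ \frac{2(2s-3)}{2s-1},\ 2s-4\Big\},$$

and choose a scale $k_0$ within a factor two of $\bar k^{2/(2+\sigma)}$. Since $\chi=\sigma/(s(2+\sigma))$,

$$k_0^\sigma\asymp(\bar k/k_0)^2\asymp\varepsilon^{-\chi}.\tag{D.3}$$

**Upper bound.** Take a covering team and set $x_j=\min\{1,w_j(k_0)\}$, so that $\sum_jm_jx_j\ge1$. For $k\ge k_0$, we have $w_j(k)\ge(k_0/\bar k)^2x_j$.

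For $k\le k_0$, the second entry of (6) is at least $k_0^{-\sigma}x_j$. The first entry is at least

$$x_j\max\{k^{-2},(k/k_0)^{2s-3}\}\ge k_0^{-\sigma}x_j.$$

The last inequality is immediate for $s\le3/2$. For $s>3/2$, the maximum is smallest at $k_1=k_0^{(2s-3)/(2s-1)}$, where it equals $k_1^{-2}$. The selection rule and (D.3) give $\tilde B_1\le C\varepsilon^{-\chi}\tilde B_\infty$.

**Lower bound.** Only $s>3/2$ needs proof. Note that $\varepsilon k^{2s-3}\le k^{-2}$ at every scale. The first type in the price list is

$$(R,V,\pi)=(\varepsilon^2,\ 1,\ k_0^{-2}).$$

Its share lies between $k^{-2}$ and $2k^{-2}$. Thus $k_0^2$ such sensors cover all scales $k\le k_0$ at price one. Covering the scale $\bar k$ with this type alone costs at least $(\bar k/k_0)^2/2$.

If $s\le5/2$, then $\sigma=2(2s-3)/(2s-1)$, and the second type is

$$(R,V,\pi)=(\varepsilon^2\bar k^{-2},\ k_0^{3-2s}/\varepsilon,\ 1).$$

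One such sensor covers all scales $k\ge k_0$. At a scale within a factor two of $k_1$, its share is at most $Ck_0^{-\sigma}$. Using this type alone therefore costs at least $ck_0^\sigma$.

If $s\ge5/2$, then $\sigma=2s-4$, and the second type is instead

$$(R,V,\pi)=(\varepsilon^2\bar k^2k_0^{2s-4},\ 1,\ \bar k^{-2}).$$

Now $\bar k^2$ sensors cover all scales $k\ge k_0$ at price one. Covering $k=1$ with this type alone costs at least $k_0^\sigma$.

In both cases, $\tilde B_2\le2$ and $\tilde B_1\ge c\varepsilon^{-\chi}$. Statement 1 follows from (D.2) and $B_\infty\le B_2$.

### D.3 Statement 2

For $s\le3/2$, use $1\le\rho_K\le\rho_1$. Assume from now on that $s>3/2$.

**Upper bound.** Split each share into

$$w'=\min\Big\{k^{-2},\frac{\varepsilon^2k^{2s-4}}R\Big\},\qquad w''=\min\Big\{V\varepsilon k^{2s-3},\frac{\varepsilon^2k^{2s-4}}R\Big\}.$$

Then $\max\{w',w''\}\le w\le w'+w''$. For a covering team of price $B$, at every scale one of the two parts sums to at least $1/2$.

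If $s\le2$, then $w'$ is nonincreasing in $k$ for all types. If $s\ge2$, then $w''$ is nondecreasing for all types. Consider the scales where a monotone part sums to at least $1/2$. Apply the selection rule at the largest of them for $w'$, or at the smallest for $w''$. One type then covers all these scales at price at most $3B$. For $s=2$ both parts are monotone, so $\tilde B_2\le6\tilde B_\infty$. Together with $\rho_K\ge1$, this settles that case.

For $s\ne2$, the remaining scales are consecutive, and the other part sums to at least $1/2$ on them. That part is the minimum of a multiple of $k^{\alpha_1}$ and a multiple of $k^{-\alpha_2}$, where

$$(\alpha_1,\alpha_2)=\begin{cases}(2s-3,\ 4-2s),&s<2,\\(2s-4,\ 2),&s>2,\end{cases}\qquad\frac1{\alpha_1}+\frac1{\alpha_2}=\frac1{2s\beta}.$$

Relative to its value at a scale $k'$, this part loses at most a factor $\rho$ on the interval $[k'\rho^{-1/\alpha_1},\,k'\rho^{1/\alpha_2}]$. The ratio of the endpoints is $\rho^{1/(2s\beta)}$.

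Divide the remaining scales into at most $K-1$ consecutive blocks, each with endpoint ratio at most $\bar k^{1/(K-1)}$. For $\rho=C\varepsilon^{-\beta/(K-1)}$, each block lies in the interval associated with one of its own scales. The selection rule covers it with one type at price at most $3\rho B$. There are at most $|\mathbb K_\varepsilon|$ nonempty blocks, so

$$\tilde B_K\le C\log(1/\varepsilon)\,\varepsilon^{-\beta/(K-1)}\tilde B_\infty.$$

**Lower bound for $s\ne2$.** For each $j\in\mathbb K_\varepsilon$, include the type

$$(R,V,\pi)=\begin{cases}(\varepsilon^2j^{2s-4},\ j^{3-2s}/\varepsilon,\ 1),&s<2,\\(\varepsilon^2j^{2s-2},\ 1,\ j^{-2}),&s>2.\end{cases}$$

Type $j$ covers scale $j$ at price one, so $\tilde B_\infty\le|\mathbb K_\varepsilon|$. At any scale $k$,

$$\frac{w_j(k)}{\pi_j}\le k^{-2}+2\min\{(k/j)^{\alpha_1},(j/k)^{\alpha_2}\}.$$

Define $\rho$ by $\rho^{1/(2s\beta)}=\frac12\bar k^{1/(K+1)}$. We may assume $\rho\ge1$, since otherwise the claim follows from $\rho_K\ge1$.

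The ratio $w_j(k)/\pi_j$ exceeds $3/\rho$ only if $k$ lies in $[1,\rho^{1/2}]$ or in $[j\rho^{-1/\alpha_1},j\rho^{1/\alpha_2}]$. For a team with at most $K$ types, this gives at most $K+1$ intervals. Because $\alpha_2\le2$, each has endpoint ratio at most $\frac12\bar k^{1/(K+1)}$. Each therefore contains at most $(\log_2\bar k)/(K+1)$ scales.

There are $1+\log_2\bar k$ scales in total, so one of them lies in none of the intervals. Covering it costs at least $\rho/3$. Hence

$$\frac{\tilde B_K}{\tilde B_\infty}\ge\frac{c\,\varepsilon^{-\beta/(K+1)}}{\log(1/\varepsilon)}.$$

Statement 2 now follows from (D.2). $\square$
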